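\documentclass{amsart}
\usepackage{amssymb}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{alg}{Algorithm}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\hF}{\widehat F}
\newcommand{\hc}{\hat c}
\newcommand{\cH}{\mathcal H}
\newcommand{\ep}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\cum}{cum}
\DeclareMathOperator{\Pred}{Predict}
\DeclareMathOperator{\Corr}{Correct}

\title{Tracing a Noisy Curve from One Known Point}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We ask what one known point is worth when a piecewise linear curve with $M$ segments in $\R^d$ must be recovered from a point cloud with Gaussian noise of level $\sigma\ge1$. For curves with independent Gaussian vertices, we give a polynomial time algorithm that starts at the known point and follows the curve through its $k$th moment tensor. It recovers every vertex, in order and to any fixed accuracy, for $M$ up to a constant multiple of $d^{k-1}$, which is the order allowed by counting parameters. For $M\gg d^{k-2}\log(d\sigma)$ it uses $O(M^2d\sigma^{2k})$ samples, and we prove that this is optimal up to a constant. In contrast, we show that low-degree polynomials of the first $k$ moments cannot estimate any vertex once $M\ge d^{k/2+\delta}$. They fail on all but a vanishing fraction of the vertices even when they are given the starting point.
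\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

\subsection{Motivation and Related Work}
Lo and Khoo \cite{LK} study the estimation of a piecewise linear curve from unordered noisy points sampled along it. When the noise is small, they begin with an estimate of the first vertex and trace the cloud one segment at a time. When the noise is large, they give up both the tracing and the first vertex, and fit the third moment tensor instead. For curves with $M\le d$ segments they obtain a sample complexity lower bound of order $\sigma^6$, a local uniqueness result, and a heuristic algorithm based on the tensor power method. The link between moments and sample complexity at high noise also appears in multireference alignment \cite{PWBRS}; see \cite{BBE} for a general treatment.

We ask whether the first vertex is still useful when the noise is large. It accounts for only $d$ of the $d(M+1)$ unknowns, so one should expect any benefit to be computational. There is room for such a benefit. A tensor $\sum_{j\le M}c_j^{\otimes k}$ with random components determines them for $M$ up to order $d^{k-1}$, but polynomial time algorithms are believed to stop near $d^{k/2}$. For $k=3$ this threshold is reached in \cite{MSS,DDLST}; see \cite{Beyond} for recent work around it and \cite{AGJ} for local convergence results. Wein \cite{Wein} proved that low-degree polynomials fail beyond it. In that problem, knowing one component leaves the same problem with $M-1$ components. In a curve, each segment couples two consecutive vertices, and we show that this coupling carries an algorithm from one known point to all the others.

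The idea of propagating a seed along a chain comes from spatial coupling in coding and compressed sensing \cite{KRU,DJM}. The scale $d^{k-1}$ is the capacity of higher order Hopfield networks \cite{Newman}. The closest precedent for our algorithm is the sequence memory of Chaudhry, Zavatone-Veth, Krotov and Pehlevan \cite{CZKP}, which replays order $d^{k-1}/\log d$ binary patterns from the first one. Their tensor is asymmetric and designed to send each pattern to the next, and rounding to $\pm1$ removes errors. Our tensor is symmetric and dictated by the statistical model, and our vertices are continuous. The natural recurrence for the next vertex multiplies errors by about $2k$ at every step. The main new ingredient is a correction step that squares the error.

\subsection{Problem Formulation: Curve Recovery from a Known Point}
Let $c_0,\dots,c_M$ be independent $\mathcal N(0,I_d/d)$ vectors. Put $\ell_i=\|c_i-c_{i-1}\|$ and $Z=\sum_{i=1}^M\ell_i$, and let $C:[0,1]\to\R^d$ be the constant speed piecewise linear curve through these vertices. As in \cite{LK}, the data are $N$ independent copies $y^{(1)},\dots,y^{(N)}$ of
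\begin{equation}\label{eq:model}
y=C(\tau)+\sigma\xi,\qquad \tau\sim U[0,1],\quad \xi\sim\mathcal N(0,I_d).
\end{equation}
We write $P_{C,\sigma}$ for the law of $y$ given $C$, and we always assume $\sigma\ge1$. We are also given an \emph{anchor}, a vector within a small constant distance of $c_0$. The goal is to estimate all the vertices in order. We measure the error by $\max_j\|\hc_j-c_j\|$, which bounds the Fr\'echet distance between the curves.

To summarize our results, let $M=d^\gamma$ with $\gamma>1$ not an integer, let $\sigma$ be at most polynomial in $d$, and put $k=\lceil\gamma\rceil+1$.
\begin{enumerate}
\item With an anchor and $N\gg M^2d\sigma^{2k}$ samples, the error can be made $o(1)$ in $O(MNd)$ operations (Theorem \ref{thm:main}). One less noisy observation, taken at an unknown time, can replace the anchor (Proposition \ref{prop:single}).
\item With $N\ll M^2d\sigma^{2k}$ samples no method succeeds, even if it knows $c_0$ exactly and has unlimited time (Theorem \ref{thm:lower}).
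\item Polynomials of degree $d^{\Omega(1)}$ in the exact moments of order less than $2\gamma$ cannot estimate any vertex (Theorem \ref{thm:lowdeg}).
\end{enumerate}
In particular, the third moment supports efficient recovery of order $d^2$ segments. The exponent of $\sigma$ with an anchor is $2\lceil\gamma\rceil+2$. The third result suggests, but does not prove, that efficient algorithms without one need the exponent $2\lceil2\gamma\rceil$, which is nearly twice as large for long curves.

\subsection{Paper Outline}
In \S\ref{sec:moments} we introduce the part of the moment tensor that the algorithm uses. In \S\ref{sec:lower} we prove the sample complexity lower bound. In \S\ref{sec:local} we describe the moment near the curve, and in \S\ref{sec:alg} we use this description to trace the curve. In \S\ref{sec:lowdeg} we state the low-degree bound. Two longer proofs are in the appendices.

\subsection{Tensor Notation}
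The $r$th moment of $C$ is $m_r(C)=\int_0^1C(t)^{\otimes r}dt$, and $\|\cdot\|_F$ is the Frobenius norm. We identify a symmetric tensor with a homogeneous polynomial $G$ and put $\|G\|=\sup_{\|u\|=1}|G(u)|$. For matrices $\|\cdot\|$ is the operator norm, and for random variables $\|\cdot\|_q$ is the $L^q$ norm.

The order $k\ge3$ is fixed and $d$ is sufficiently large. The letters $K$ and $\kappa$ denote large and small positive constants that may change from line to line. Unless we say otherwise, they and the constants in $\lesssim$ and $O(\cdot)$ depend only on $k$. By polarization, if $G$ has degree at most $k$, then on bounded sets all its derivatives have norm $O(\|G\|)$ as multilinear forms. An event holds \emph{with high probability} if it fails with probability at most $\exp(-\kappa\log^2d)$. We may intersect polynomially many such events.

\section{Random Piecewise Linear Curves and their Harmonic Moments}\label{sec:moments}

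Define the zonal harmonic polynomial
\begin{equation}\label{eq:Q}
Q(x,u)=\sum_{0\le r\le k/2}q_r\ip xu^{k-2r}\|x\|^{2r}\|u\|^{2r},
\end{equation}
where
\[
q_0=1,\qquad q_{r+1}=-\frac{(k-2r)(k-2r-1)}{2(r+1)(d+2k-2r-4)}\,q_r .
\]
The recursion says that $Q$ is harmonic in $x$, and it gives $|q_r|\lesssim d^{-r}$. For $k=3$ we have $Q(x,u)=\ip xu^3-\frac3{d+2}\ip xu\|x\|^2\|u\|^2$. Put
\begin{gather*}
f_i(u)=\frac{(k+1)\ell_i}{\sqrt2}\int_0^1Q\big((1-s)c_{i-1}+sc_i,u\big)\,ds,\\
F=\sum_{i=1}^Mf_i,\qquad \hF(u)=\frac{(k+1)M}{N}\sum_{n=1}^NQ(y^{(n)},u).
\end{gather*}
Up to scaling, $F$ is the traceless part of $Zm_k(C)$ and $\hF$ is the traceless part of the empirical $k$th moment. Computing $\hF$ does not require knowledge of $\sigma$.

\begin{lem}\label{lem:mean}
We have $\E[\hF\mid C]=(\sqrt2M/Z)F$, and $\E f_i(u)=0$ for every $i$ and $u$.
\end{lem}
\begin{proof}
By the mean value property, $\E Q(x+\sigma\xi,u)=Q(x,u)$. The point $C(\tau)$ lies on the $i$th segment with probability $\ell_i/Z$ and is then uniform on it. This proves the first claim. For the second, a common rotation of $c_{i-1}$ and $c_i$ preserves their law and $\ell_i$. The average of $Q(x,u)$ over rotations of $x$ is $Q(0,u)=0$.
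\end{proof}

We will compare $\hF$ with a fixed polynomial on $\R^{M+1}$. Let
\begin{equation}\label{eq:h}
h(a,b)=(k+1)\int_0^1\big((1-s)a+sb\big)^kds=\sum_{r=0}^ka^{k-r}b^r,
\end{equation}
and for $x=(x_0,\dots,x_M)$ put
\[
\Phi(x)=\sum_{i=1}^Mh(x_{i-1},x_i),\qquad c(x)=\sum_ix_ic_i,\qquad H(x)=\sum_{i,j}\partial_i\partial_j\Phi(x)\,c_ic_j^T .
\]
With $e_0,\dots,e_M$ the standard basis, direct differentiation gives
\begin{equation}\label{eq:gradPhi}
\nabla\Phi(e_j)=\begin{cases}ke_0+e_1,&j=0,\\ e_{j-1}+2ke_j+e_{j+1},&0<j<M,\\ e_{M-1}+ke_M,&j=M,\end{cases}
\end{equation}
and
\begin{equation}\label{eq:hessh}
\nabla^2h(a,0)=a^{k-2}\begin{pmatrix}k(k-1)&k-1\\k-1&2\end{pmatrix}.
\end{equation}

\section{The Sample Complexity Lower Bound}\label{sec:lower}

We need a version of the standard bound on divergences by moment differences \cite{PWBRS,LK} that does not assume centered curves.

\begin{lem}\label{lem:KL}
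If the curves $C$ and $\Gamma$ lie in the ball of radius $2$, then
\[
\KL(P_{C,\sigma}\|P_{\Gamma,\sigma})\lesssim\sum_{r\ge1}\frac{3^r}{r!\,\sigma^{2r}}\|m_r(C)-m_r(\Gamma)\|_F^2 .
\]
\end{lem}
\begin{proof}
The density of $P_{C,\sigma}$ with respect to $\mathcal N(0,\sigma^2I_d)$, evaluated at $\sigma\xi$, is
\[
L_C=\int_0^1\exp\Big(\frac{\ip{C(t)}\xi}{\sigma}-\frac{\|C(t)\|^2}{2\sigma^2}\Big)dt .
\]
Jensen's inequality gives $L_\Gamma\ge\exp(\ip{m_1(\Gamma)}\xi/\sigma-2)$, so $\|1/L_\Gamma\|_2\lesssim1$. Therefore
\[
\KL(P_{C,\sigma}\|P_{\Gamma,\sigma})\le\E\frac{(L_C-L_\Gamma)^2}{L_\Gamma}\lesssim\|L_C-L_\Gamma\|_4^2 .
\]
The Hermite component $g_r$ of degree $r$ of $L_C-L_\Gamma$ has $\|g_r\|_2^2=\|m_r(C)-m_r(\Gamma)\|_F^2/(r!\sigma^{2r})$. Now use Gaussian hypercontractivity, in the form $\|\sum_rg_r\|_4^2\le\sum_r3^r\|g_r\|_2^2$.
\end{proof}

The next theorem applies even to procedures that return a very long list of guesses.

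\begin{thm}\label{thm:lower}
Suppose that $Kd^{k-2}\log(d\sigma)\le M\le d^k$ and $N\le\kappa M^2d\sigma^{2k}$. Consider any procedure that receives $c_0$ and the samples and returns at most $e^{Md/10}$ sequences $(\hc_1,\dots,\hc_M)$. With probability at least $1/2$, every returned sequence satisfies
\[
\frac1M\sum_{j=1}^M\|\hc_j-c_j\|^2>\frac14 .
\]
\end{thm}
\begin{proof}
We bound the mutual information between $C$ and the samples $Y$ by a covering argument in the manner of \cite{YB}. Condition on the high probability event that all $\|c_j\|\le2$, and on the value of $c_0$. The remaining vertices are still independent.

Resampling one vertex changes segments of total length at most $8$. It therefore changes the law of $C(\tau)$ by at most $\min(1,8/Z)$ in total variation, and $m_r(C)$ by at most $2^{r+1}\min(1,8/Z)$. Since $Z\ge M$ with high probability, the Efron--Stein inequality gives
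\begin{equation}\label{eq:var}
\E\|m_r(C)-\E m_r(C)\|_F^2\lesssim4^r/M\qquad(r\ge1).
\end{equation}

Let $W$ consist of the entries of $m_1(C),\dots,m_{k-1}(C)$, rounded down to multiples of $(Md^k\sigma^k)^{-1}$. Its entropy is $O(d^{k-1}\log(d\sigma))$. Let $\Gamma$ be a copy of $C$ that is independent of $C$ given $W$. By the chain rule and the convexity of $\KL$,
\[
I(C;Y)\le O\big(d^{k-1}\log(d\sigma)\big)+N\,\E\KL(P_{C,\sigma}\|P_{\Gamma,\sigma}).
\]
Apply Lemma \ref{lem:KL}. The terms with $r<k$ contribute $O(1/(M\sigma^{2k}))$, because $C$ and $\Gamma$ have the same $W$. By \eqref{eq:var}, the terms with $r\ge k$ contribute the same order in expectation. Hence
\[
I(C;Y)\lesssim d^{k-1}\log(d\sigma)+\frac N{M\sigma^{2k}},
\]
and our hypotheses give $I(C;Y)\le Md/20$.

Call a list successful if one of its sequences violates the inequality in the theorem. By Anderson's inequality and the Chernoff bound, a fixed list is successful with probability at most
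\[
2e^{Md/10}\,\mathbb P(\chi^2_{Md}\le Md/4)\le2e^{Md/10}e^{-3Md/10}=2e^{-Md/5}.
\]
The factor $2$ accounts for the conditioning. By Fano's inequality, the returned list is successful with probability at most $(I(C;Y)+\log2)/(Md/5-\log2)\le1/3$. Removing the conditioning completes the proof.
\end{proof}

\section{Local Structure of the Harmonic Moment}\label{sec:local}

When $M\gg d$ the vertices are far from linearly independent. Nevertheless, at a combination of a few vertices, the Hessian of $\hF$ behaves as if they were all orthonormal. The size of the discrepancy is
\begin{equation}\label{eq:eta}
\eta=\sqrt{\frac M{d^{k-1}}}+\frac{\log d}{\sqrt d}+M\sigma^k\sqrt{\frac dN}.
\end{equation}
The first term comes from distant segments, the second from inner products between vertices, and the third from sampling.

\begin{prop}\label{prop:local}
Suppose that $M\ge d^{k/2-1}$ and $\eta\le1$. Each of the following holds with high probability.
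\begin{enumerate}
\item[(a)] $\|\hF\|\lesssim1$, and $|\ip{c_i}{c_j}-\delta_{ij}|\le\eta$ for all $i,j$.
\item[(b)] $\|\nabla^2\hF(c(x))-H(x)\|\lesssim\eta\|x\|^{k-2}$ simultaneously for all $x$ with at most four nonzero entries.
\item[(c)] $\|\nabla^2\hF(c(x)+w)-H(x)\|\lesssim\eta(1+\|w\|)^{k-2}$ for any one such $x$ with $\|x\|\le1$ and any one $w\in\R^d$, both fixed in advance.
\end{enumerate}
The same holds for $F$, with the last term of $\eta$ omitted.
\end{prop}

The proof is in Appendix \ref{app:local}. Part (b) concerns special points that are independent of most segments. Part (a) lets us pass to arbitrary nearby points, so the errors of an algorithm may depend on the data in any way.

For bounded $x,x'$ with at most four nonzero entries each, (a), (b) and Euler's identity for homogeneous polynomials give
\begin{equation}\label{eq:calc}
\begin{gathered}
\nabla^2\hF(c(x))\,c(x')=c\big(\nabla^2\Phi(x)x'\big)+O(\eta),\\
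\nabla\hF(c(x))=c(\nabla\Phi(x))+O(\eta),\qquad \hF(c(x))=\Phi(x)+O(\eta).
\end{gathered}
\end{equation}

\section{A Moment Tracing Algorithm}\label{sec:alg}

The algorithm alternates between predicting the next vertex and correcting the prediction. Its analysis is deterministic. Through Proposition \ref{prop:trace}, we assume only that parts (a) and (b) of Proposition \ref{prop:local} hold and that $\eta\le\kappa$.

\subsection{Predicting the Next Vertex}
Define
\[
\Pred(u,v)=\nabla\hF(v)-2kv-u .
\]
Suppose that $u$ and $v$ are within $\ep\le1$ of $c_{j-1}$ and $c_j$. By \eqref{eq:gradPhi}, \eqref{eq:calc} and $\|\hF\|\lesssim1$,
\begin{equation}\label{eq:pred}
\Pred(u,v)=\begin{cases}c_{j+1}+O(\ep+\eta),&j<M,\\-kc_M+O(\ep+\eta),&j=M.\end{cases}
\end{equation}
So the norm of the prediction also tells us when the curve has ended. Iterating \eqref{eq:pred} alone loses a constant factor at every vertex.

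\subsection{Correcting the Prediction}
The correction rests on two observations. First, perturbing $c_i$ changes the gradient there, to first order, only within the span of $c_{i-1},c_i,c_{i+1}$. Second, the gradients at two vertices three steps apart interact through a single segment, and the direction of this interaction does not depend on their coefficients.

Given five vectors $u_{j-3},\dots,u_{j+1}$, compute
\[
g_i=\nabla\hF(u_i),\qquad p=\nabla^2\hF(g_{j-3})\,g_j,\qquad p'=\nabla^2\hF(g_{j-2})\,g_{j+1}.
\]
Let $v$ be the orthogonal projection of $g_{j+1}$ onto the span of $p,p',g_{j-1}$, and define
\[
\Corr(u_{j-3},\dots,u_{j+1})=v/\|v\|.
\]

\begin{lem}\label{lem:correct}
Let $3\le j\le M-1$, and suppose that $\|u_i-c_i\|\le\ep\le\kappa$ for $j-3\le i\le j+1$. Then
\[
\|\Corr(u_{j-3},\dots,u_{j+1})-c_j\|\lesssim\ep^2+\eta .
\]
\end{lem}
\begin{proof}
Write $\approx$ for equality up to $O(\ep^2+\eta)$. Taylor expansion at $c_i$, with remainder controlled by $\|\hF\|\lesssim1$, gives
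\[
g_i\approx c(\nabla\Phi(e_i))+H(e_i)(u_i-c_i).
\]
The matrix $H(e_i)$ involves only $c_{i-1},c_i,c_{i+1}$. Hence $g_i\approx c(x^i)$ for a vector $x^i=\nabla\Phi(e_i)+O(\ep)$ that vanishes exactly outside $\{i-1,i,i+1\}$.

Take $x=x^{j-3}$ and $x'=x^j$. Then $p\approx c(\nabla^2\Phi(x)x')$ by \eqref{eq:calc}. The vector $x$ vanishes at indices above $j-2$, and $x'$ vanishes at indices below $j-1$. Since $\nabla^2h(0,0)=0$, only the term $h(x_{j-2},x_{j-1})$ of $\Phi$ contributes. We evaluate it by \eqref{eq:hessh} and treat $p'$ in the same way. This gives scalars $\lambda,\lambda'=1+O(\ep)$ with
\[
p\approx\lambda\big((k-1)c_{j-2}+2c_{j-1}\big),\qquad p'\approx\lambda'\big((k-1)c_{j-1}+2c_j\big).
\]

Thus $p,p',g_{j-1}$ lie within $O(\ep^2+\eta)$ of the space $E$ spanned by $c_{j-2},c_{j-1},c_j$. Up to $O(\ep+\eta)$, their coordinates in this nearly orthonormal basis are the rows of
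\[
\begin{pmatrix}k-1&2&0\\0&k-1&2\\1&2k&1\end{pmatrix},
\]
whose determinant is $4-(k-1)(3k+1)\ne0$. So the three vectors are well conditioned, and the projection onto their span differs from the projection onto $E$ by $O(\ep^2+\eta)$. The projections of $c_{j+1}$ and (if it exists) $c_{j+2}$ onto $E$ are $O(\eta)$. It follows that $v\approx x^{j+1}_jc_j$. Since $x^{j+1}_j=1+O(\ep)$ is positive and $\|c_j\|=1+O(\eta)$, normalizing gives the claim.
\end{proof}

\subsection{The Full Algorithm}

\begin{alg}[$\mathtt{Trace}$]\label{alg:trace}
The input is a pair $\hc_0,\hc_1$ of estimates of consecutive vertices. Set $\hc_2=\Pred(\hc_0,\hc_1)$. Then, for $j=3,\dots,M$:
\begin{enumerate}
\item Compute $u=\Pred(\hc_{j-2},\hc_{j-1})$ and $u'=\Pred(\hc_{j-1},u)$.
\item If $\|u'\|>2$ or $j=M$, return $\hc_0,\dots,\hc_{j-1},u$.
\item Otherwise set $\hc_j=\Corr(\hc_{j-3},\hc_{j-2},\hc_{j-1},u,u')$.
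\end{enumerate}
\end{alg}

\begin{prop}\label{prop:trace}
Suppose that the inputs are within $\ep\le\kappa$ of $c_i$ and $c_{i+1}$, where $i\le M-3$. Then Algorithm \ref{alg:trace} returns exactly $M-i+1$ points $\hc_0,\dots,\hc_{M-i}$, and
\[
\|\hc_j-c_{i+j}\|\lesssim\eta+2^{-j/3}\ep .
\]
\end{prop}
\begin{proof}
Let $\ep_j=\|\hc_j-c_{i+j}\|$. By \eqref{eq:pred}, $\ep':=\max(\ep_0,\ep_1,\ep_2)\lesssim\ep+\eta$. Suppose that at step $j$ the quantity $\ep_*=\max(\ep_{j-3},\ep_{j-2},\ep_{j-1})$ is below a sufficiently small constant. By \eqref{eq:pred}, the algorithm stops at this step exactly when $i+j=M$, and in that case $\ep_j\lesssim\ep_*+\eta$. Otherwise all five arguments of $\Corr$ have error $O(\ep_*+\eta)$, so Lemma \ref{lem:correct} gives
\[
\ep_j\le K(\ep_*^2+\eta)\le\ep_*/2+K\eta .
\]
By induction, $\ep_j\le2K\eta+2^{-\lfloor j/3\rfloor}\ep'$ before the last step. For small $\kappa$ this also keeps $\ep_*$ below the required constant.
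\end{proof}

The error of the anchor is forgotten along the curve, so a second pass in the opposite direction removes it everywhere.

\begin{alg}[Recovery from an anchor $z$]\label{alg:full}
Run $\mathtt{Trace}(z,\nabla\hF(z)-kz)$ and let $z'$ be the last point returned. Return the output of $\mathtt{Trace}(z',\nabla\hF(z')-kz')$ in reverse order.
\end{alg}

\begin{thm}\label{thm:main}
Let $k\ge3$ and $M\ge d^{k/2-1}$, and suppose that $\eta\le\kappa$. With high probability, for every anchor $z$ with $\|z-c_0\|\le\kappa$, Algorithm \ref{alg:full} returns $\hc_0,\dots,\hc_M$ such that
\[
\max_j\|\hc_j-c_j\|\lesssim\sqrt{\frac M{d^{k-1}}}+\frac{\log d}{\sqrt d}+M\sigma^k\sqrt{\frac dN}.
\]
It uses $O(MNd)$ arithmetic operations.
\end{thm}
\begin{proof}
Work on the event in Proposition \ref{prop:local}(a) and (b). By \eqref{eq:gradPhi} and \eqref{eq:calc}, we have $\nabla\hF(z)-kz=c_1+O(\|z-c_0\|+\eta)$. Proposition \ref{prop:trace} then gives $z'=c_M+O(\eta)$, since $2^{-M/3}\lesssim\eta$. The hypotheses are unchanged by reversing the curve, so every point of the second pass has error $O(\eta)$. Each step uses a bounded number of gradients and Hessian-vector products of $\hF$. By \eqref{eq:Q}, each costs $O(Nd)$.
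\end{proof}

For fixed small $\ep$, we thus obtain error $O(\ep)$ when $M\le\ep^2d^{k-1}$ and $N\ge\ep^{-2}M^2d\sigma^{2k}$. This matches Theorem \ref{thm:lower} in $M$, $d$ and $\sigma$ simultaneously.

Without an anchor, one can try every point of a net of the unit sphere. This produces a list of $e^{O(d)}$ curves, one of which is accurate. By Theorem \ref{thm:lower}, the anchor therefore does not change the order of the number of samples needed to produce such a list. It does remove the exponential search.

\subsection{Starting from a Single Better Observation}
The known point does not have to be an endpoint, or even close to the curve.

\begin{prop}\label{prop:single}
Fix $\delta\in(0,1)$. There is $\kappa_\delta>0$ with the following property. In Theorem \ref{thm:main}, replace the anchor by one further independent observation $z=C(\tau)+\sigma_0\xi$, with $\tau$ uniform and unknown. Put $\theta=1+\sigma_0\sqrt d$ and suppose that $\zeta:=\eta\theta^{k-1}\le\kappa_\delta$. Then, with probability at least $1-\delta-o(1)$, a polynomial time algorithm recovers the sequence of vertices, up to reversal, with error $O(\eta)$.
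\end{prop}

When $\eta\to0$, this allows the noise in $z$ to have much larger norm than the signal.

\begin{proof}
In this proof, constants may depend on $\delta$ until we call $\mathtt{Trace}$. With probability at least $1-\delta-o(1)$, we have $C(\tau)=c(x)$ for $x=(1-s)e_i+se_{i+1}$, where $\delta/2\le s\le1-\delta/2$ and $\sqrt M\le i\le M-\sqrt M$. The pair $(s,\xi)$ is independent of $C$ and the other samples. So Proposition \ref{prop:local}(c) applies with $w=\sigma_0\xi$, after a union bound over $i$. With high probability we also have $\|w\|\lesssim\theta$ and $|\ip w{c_j}|\lesssim\eta\theta$ for all $j$.

We use the following consequence of the integral in \eqref{eq:h}. Suppose that a vector has entries $\gtrsim1$ on an interval of indices and vanishes elsewhere. Enlarge the interval by one index on each side. On the enlarged interval, $\nabla\Phi$ has entries $\gtrsim1$ and $\nabla^2\Phi$ has eigenvalues $\gtrsim1$. Outside it, both vanish.

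Let $V$ be the span of the top four eigenvectors of $\nabla^2\hF(z)$. By Proposition \ref{prop:local}(c) and the Davis--Kahan theorem, $V$ is within $O(\eta\theta^{k-2})$ of the span of $c_{i-1},\dots,c_{i+2}$. The projection $u$ of $z$ onto $V$ is therefore $c(x)+O(\zeta)$, and $g=\nabla\hF(u)$ equals $c(\nabla\Phi(x))+O(\zeta)$. By Proposition \ref{prop:local}(b), the span $V'$ of the top six eigenvectors of $\nabla^2\hF(g)$ is within $O(\zeta)$ of the span of $c_{i-2},\dots,c_{i+3}$.

Hence $V'\cap V^\perp$ is a plane within $O(\zeta)$ of the span of $c_{i-2}$ and $c_{i+3}$. By \eqref{eq:calc}, we have $\hF(ac_{i-2}+bc_{i+3})=2(a^k+b^k)+O(\eta)$ for bounded $a,b$. Maximize $\hF$ over the unit circle of this plane to accuracy $\zeta$. Up to sign, the resulting vector $v$ is within $O(\sqrt\zeta)$ of $c_{i-2}$ or $c_{i+3}$. Both vertices have inner product $\gtrsim1$ with $\nabla\hF(g)$, which determines the sign.

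By symmetry, suppose that $v$ is near $c_{i+3}$. The projection of $\nabla\hF(v)$ onto $V$ is then $c_{i+2}+O(\sqrt\zeta)$. We have found two consecutive vertices. By Proposition \ref{prop:trace}, $\mathtt{Trace}$ reaches $c_M$ from them with error $O(\eta)$. Finish with the second pass of Algorithm \ref{alg:full}.
\end{proof}

\section{A Lower Bound for Low-Degree Polynomials}\label{sec:lowdeg}

We now show that tracing works well past the limit of low-degree estimators \cite{SW}, the usual model for spectral and tensor network methods. Give the estimator the exact moments of arclength measure,
\[
T=\big(Z,\,Zm_1(C),\,\dots,\,Zm_k(C)\big).
\]
For a fixed integer $\nu\ge1$, the target is $X_j=d^{\nu/2}c_{j,1}\cdots c_{j,\nu}$, the normalized product of the first $\nu$ coordinates of $c_j$. It has mean zero and variance one.

\begin{thm}\label{thm:lowdeg}
There is $K=K(k,\nu)$ such that the following holds when $D\ge2$ and $M\ge D^Kd^{k/2}$. For every $j$ and every polynomial $f$ of degree at most $D$ in the entries of $T$,
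\[
|\E[X_jf]|\le d^{-\nu/4}\|f\|_2 .
\]
If $j>D$, this remains true when the coefficients of $f$ are arbitrary measurable functions of $c_0$.
\end{thm}

The proof is in Appendix \ref{app:lowdeg}. It follows the plan of Wein's proof for sums of independent rank one tensors \cite{Wein}, and uses a dual certificate as in \cite{SoW}. The additional work comes from the dependence between segments, the nonpolynomial factors $\ell_i$, and the conditioning on $c_0$.

Take $M=d^\gamma$ with $k/2<\gamma<k-1$, and let $D$ be a small power of $d$. The case $\nu=1$, applied to each coordinate, shows that a degree $D$ estimator of any vertex has mean squared error at least $1-d^{-1/2}$. The estimator $0$ has error $1$. The difficulty is not only in labeling the vertices. The statistic $(M+1)^{-1/2}\sum_jX_j$ ignores their order, and for $\nu>2\gamma$ its correlation with every degree $D$ polynomial of $T$ also tends to zero.

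On the other hand, $F$ is a linear function of $T$. Run on $F$ and $c_0$, Algorithm \ref{alg:full} finds every vertex with error $o(1)$, and it tolerates any perturbation of $F$ of norm $o(1)$. By the last sentence of the theorem, this is a noise-tolerant polynomial time algorithm that no polynomial of degree $D$ can imitate. Its advantage is that it takes $M$ sequential steps. Other separations of this kind are known for reconstruction on trees \cite{KM} and robust subspace recovery \cite{JV}. For this reason we read Theorem \ref{thm:lowdeg} only as evidence that a \emph{first} point is hard to find.

\section{Conclusion and Future Work}

Tracing remains possible at high noise if one traces the moment tensor instead of the point cloud. From one known point, it recovers a random curve in polynomial time, with the optimal order of samples and with as many segments, up to a constant, as the moments have room for.

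Three questions remain open. First, our error bound tends to zero with the dimension when $M=o(d^{k-1})$, but it does not tend to zero as $N\to\infty$ for fixed $M$ and $d$. Exact recovery would require subtracting the contribution of distant segments. Second, our vertices are independent, whereas the experiments in \cite{LK} use random walks, for which Proposition \ref{prop:local} does not hold. Third, we have not proved that recovery without a known point is hard for all efficient algorithms.

\appendix

\section{Proof of Proposition \ref{prop:local}}\label{app:local}

We use a standard moment inequality (compare \cite{HMO}) and include its proof.

\begin{lem}\label{lem:moment}
Let $p$ be an even integer and $\beta\ge1$. If $U_1,\dots,U_n$ are independent and centered, and $\|U_i\|_q\le Lq^\beta$ for $2\le q\le p$, then $\|\sum_iU_i\|_p\le K_\beta L(\sqrt{np}+p^\beta)$.
\end{lem}
\begin{proof}
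Take $L=1$ and expand the $p$th moment. A nonzero term involves $r\le p/2$ distinct variables, with exponents $p_1,\dots,p_r\ge2$ summing to $p$. There are at most $2^p$ such sequences of exponents. Since $\prod_jp_j^{p_j}\le4^pp^{p-2r}$ and $(p/r)^r\le e^p$, each contributes at most
\[
\binom nr\frac{p!}{\prod_jp_j!}\prod_jp_j^{\beta p_j}\le K_\beta^p\,(np)^rp^{\beta(p-2r)}\le K_\beta^p\max(\sqrt{np},p^\beta)^p.\qedhere
\]
\end{proof}

The hypotheses of Proposition \ref{prop:local} imply $M\le d^{k-1}$ and $N\ge M^2d\ge d^{k-1}$. Put $\mu=(\log d)/\sqrt d$. With high probability,
\begin{equation}\label{eq:inco}
|\ip{c_i}{c_j}-\delta_{ij}|\le\mu\quad\text{for all }i,j,
\end{equation}
and so $\ell_i=\sqrt2+O(\mu)$ for all $i$. Fix a net of $e^{O(d)}$ unit vectors on which every homogeneous polynomial of degree at most $k$ attains half its norm.

\subsection{Uniform Bounds}
For a unit vector $u$, \eqref{eq:Q} gives
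\[
|Q(x,u)|\lesssim\big(|\ip xu|+\|x\|/\sqrt d\big)^k .
\]
Let $p$ be a sufficiently large even constant multiple of $d$. For $q\le p$, Gaussian moment bounds give $\|\ell_i\|_{2q}\lesssim1$, and hence $\|f_i(u)\|_q\lesssim(q/d)^{k/2}$. The $f_i(u)$ are centered by Lemma \ref{lem:mean}. Those with even $i$ are independent, as are those with odd $i$. Lemma \ref{lem:moment} therefore gives
\[
\|F(u)\|_p\lesssim d^{-k/2}\big(\sqrt{Md}+d^{k/2}\big)\lesssim1 .
\]
By Markov's inequality, $|F(u)|\lesssim1$ except with probability $e^{-p}$. A union bound over the net shows that $\|F\|\lesssim1$ with high probability.

Now condition on a curve that satisfies \eqref{eq:inco}. Then $\|Q(y,u)\|_q\lesssim\sigma^kq^{k/2}$, and the same argument gives
\[
\big\|\hF-\E[\hF\mid C]\big\|\lesssim M\sigma^k\Big(\sqrt{\frac dN}+\frac{d^{k/2}}N\Big)\lesssim M\sigma^k\sqrt{\frac dN}.
\]
Since $\sqrt2M/Z=1+O(\mu)$, Lemma \ref{lem:mean} yields $\|\hF-F\|\lesssim\eta$. This proves (a), and it remains to prove (b) and (c) for $F$.

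\subsection{Distant Segments}
Fix $x$ and $w$ as in (c), and let $u=c(x)+w$. Call a segment \emph{distant} if $x$ vanishes at the indices of both its endpoints. The distant segments are jointly independent of $u$. We claim that, with high probability,
\begin{equation}\label{eq:far}
\Big\|\sum_{i\text{ distant}}\nabla^2f_i(u)\Big\|\lesssim\Big(\sqrt{M/d^{k-1}}+\mu\Big)\|u\|^{k-2}.
\end{equation}
Condition on $u$. By homogeneity we may take $\|u\|=1$. For a unit vector $v$ put $U_i=v^T\nabla^2f_i(u)v$, which is centered by Lemma \ref{lem:mean}. Differentiating \eqref{eq:Q} twice gives
\[
|U_i|\lesssim\ell_iR_i(u)^{k-2}R_i(v)^2,\qquad R_i(v):=\sum_{j\in\{i-1,i\}}\big(|\ip{c_j}v|+\|c_j\|/\sqrt d\big).
\]

Let $G_i$ be the event that $\|c_j\|\le2$ and $|\ip{c_j}u|\le\mu$ for $j\in\{i-1,i\}$. These events do not depend on $v$, and with high probability they hold for all distant $i$. On $G_i$ we have $R_i(u)\lesssim\mu$. So, for integers $q\ge2$,
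\[
\E|U_i1_{G_i}|^q\le K^q\mu^{q-2}\,\E\big[R_i(u)^{2(k-2)}R_i(v)^{2q}\big]\le K^q\,q!\,d^{-k}(\mu/d)^{q-2}.
\]
Apply Bernstein's inequality to the even and odd indices separately, and take a union bound over $v$ in the net. With high probability, $\sum_iU_i1_{G_i}$ is within $O(\sqrt{Md^{1-k}}+\mu)$ of its mean for every such $v$. That mean has absolute value at most $\sum_i\|U_i\|_2\,\mathbb P(G_i^c)^{1/2}\le\mu$. This proves \eqref{eq:far}.

\subsection{Nearby Segments}
At most eight segments are not distant. With high probability, $\|u\|\lesssim1+\|w\|$, and each endpoint $c_j$ of these segments satisfies
\[
\ip{c_j}u=x_j+O\big(\mu(1+\|w\|)\big).
\]
For such a segment, the terms of \eqref{eq:Q} with $r\ge1$ contribute $O(\|u\|^{k-2}/d)$ to $\nabla^2f_i(u)$. The term with $r=0$ contributes the Hessian of
\[
u\mapsto(\ell_i/\sqrt2)\,h\big(\ip{c_{i-1}}u,\ip{c_i}u\big).
\]
Summing over these segments gives $H(x)+O(\mu(1+\|w\|)^{k-2})$. Together with \eqref{eq:far}, this proves (c).

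For (b), fix a set of four indices. On vectors $x$ supported there, $\nabla^2F(c(x))-H(x)$ is a matrix-valued homogeneous polynomial of degree $k-2$ in four variables. By interpolation, its norm on the unit ball is at most a constant times its largest norm on a fixed finite subset of that ball. Apply (c) with $w=0$ at these points, and take a union bound over the at most $(M+1)^4$ sets of indices. \qed

\section{Proof of Theorem \ref{thm:lowdeg}}\label{app:lowdeg}

In this appendix, constants may depend on $k$ and $\nu$. We will construct a random variable $U$ with
\begin{equation}\label{eq:cert}
\E U^2\le d^{-\nu/2}\qquad\text{and}\qquad\E[(X_j-U)f]=0
\end{equation}
for every square integrable $f$ allowed in the theorem. The theorem then follows from the Cauchy--Schwarz inequality.

\subsection{Segment Features}
Let $a,b$ be independent $\mathcal N(0,I_d/d)$ vectors. For each polynomial $g$ of degree at most $k$, subtract the mean from
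\[
\|a-b\|\int_0^1g\big((1-s)a+sb\big)\,ds .
\]
The resulting functions $\psi(a,b)$ are symmetric in $a$ and $b$. They form a finite dimensional subspace $\cH$ of $L^2$. Write $\psi_i=\psi(c_{i-1},c_i)$ and $S(\psi)=\sum_{i=1}^M\psi_i$. Each entry of $T$ is a constant plus some $S(\psi)$. By polarization, the polynomials of degree at most $D$ in $T$ are spanned by the powers $S(t)^r$ with $t\in\cH$ and $0\le r\le D$.

We first show that
\begin{equation}\label{eq:hyper}
\|\psi\|_q\le q^K\|\psi\|_2\qquad(\psi\in\cH,\ q\ge2).
\end{equation}
The three variables $\|a-b\|$, $(a-b)/\|a-b\|$ and $a+b$ are independent, and $\psi$ is a polynomial of degree at most $k+1$ in each. The first and third have log-concave laws, and the second is uniform on the sphere. For each of these laws, a polynomial $g$ of degree at most $r$ satisfies $\|g\|_q\le(K_0q)^r\|g\|_2$ with $K_0$ universal. This is \cite[Theorem 7]{CW} for log-concave laws. On the sphere it follows from the bound $\|g\|_q\le(q-1)^{r/2}\|g\|_2$ for spherical harmonics of degree $r$ \cite{Beckner}. Applying the three inequalities in turn, with Minkowski's integral inequality, gives \eqref{eq:hyper}.

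\subsection{Two Power Series}
For a random variable $V$, define a formal power series in $t\in\cH$ by
\[
\E_t[V]=\frac{\E[Ve^{S(t)}]}{\E[e^{S(t)}]}=\sum_{r\ge0}\frac1{r!}\cum\big(V,\underbrace{S(t),\dots,S(t)}_r\big).
\]
Joint cumulants under $\E_t$ have the same expansion, with several variables in place of $V$. Write $\equiv$ for equality through degree $D$. A joint cumulant vanishes if its arguments split into two independent groups. So when we expand each $S(t)$ as a sum over segments, only connected collections of segments contribute.

Let $J$ be the set of multiples of $D+2$ in $[D+2,M-D]$, and let $n=|J|\ge M/(4D)$. For an orthonormal basis $(\psi^l)$ of $\cH$, put $\Psi_i=\sum_l\psi^l_i\,\psi^l\in\cH$. The vectors $\Psi_i$ with $i\in J$ are independent and centered, with identity covariance.

Through degree $D$, the series $\E_t[\Psi_i]$ involves only segments $i-D,\dots,i+D$. It is therefore the same for all $i\in J$, and we call it $\beta(t)$. Two indices of $J$ cannot be connected by $D$ further segments, so the joint cumulants under $\E_t$ of two or more distinct $\Psi_i$ vanish through degree $D$. Consequently
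\begin{equation}\label{eq:factor}
\E_t[\Psi_{i_1}\otimes\cdots\otimes\Psi_{i_r}]\equiv\beta(t)^{\otimes r}\qquad\text{for distinct }i_1,\dots,i_r\in J .
\end{equation}

Also let $\alpha(t)=\E_t[X_j]$. Neither $\alpha$ nor $\beta$ has a constant term. Write $\alpha_r$ and $\beta_r$ for the symmetric $r$-linear maps that give their terms of degree $r$. Write $\|\cdot\|$ for the supremum of a multilinear map over unit arguments.

Each of $\alpha_r[t_1,\dots,t_r]$ and $\ip{\beta_r[t_1,\dots,t_r]}\psi$ is $1/r!$ times a sum of at most $(2r+1)^r$ nonzero cumulants of order $r+1$. For unit arguments, the moment-cumulant formula, H\"older's inequality and \eqref{eq:hyper} bound each cumulant by $(r+1)^{Kr}$. Thus, with $\Lambda=D^K$,
\begin{equation}\label{eq:coeff}
\|\alpha_r\|\le\Lambda^r\quad(1\le r\le D),\qquad\|\beta_r\|\le\Lambda^{r-1}\quad(2\le r\le D).
\end{equation}
Since $\psi$ is symmetric in its two arguments,
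\[
\ip{\beta_1\psi}\psi=\E\big[\psi_i(\psi_{i-1}+\psi_i+\psi_{i+1})\big]=\|\psi\|_2^2+2\big\|\E[\psi(a,b)\mid b]\big\|_2^2\ge\|\psi\|_2^2 .
\]
Hence $\|\beta_1^{-1}\|\le1$, and $\beta$ has a formal inverse. Put $A=\alpha\circ\beta^{-1}$, with symmetric multilinear coefficients $A_r$.

\subsection{Bounding the Coefficients of $A$}
The inverse series $t=\beta^{-1}(v)$ is obtained by iterating
\[
t=\beta_1^{-1}\Big(v-\sum_{r\ge2}\beta_r[t,\dots,t]\Big).
\]
Its term of degree $r$ is a sum over rooted plane trees with $r$ leaves in which no vertex has exactly one child. Such a tree has fewer than $2r$ vertices, so there are at most $16^r$ of them. By \eqref{eq:coeff}, each contributes a multilinear map of norm at most $\Lambda^{r-1}$. Composing with $\alpha$ and summing over the at most $2^r$ compositions of $r$, we obtain $\|A_r\|\le(32\Lambda)^r$ for $r\le D$.

Symmetry forces most entries of $A_r$ to vanish. A vector of signs $\omega\in\{\pm1\}^d$ acts on $\R^d$ coordinatewise, and so acts orthogonally on $\cH$. Invariance of the Gaussian law gives $\beta(\omega t)=\omega\beta(t)$ and $\alpha(\omega t)=\omega_1\cdots\omega_\nu\,\alpha(t)$. Therefore $A(\omega v)=\omega_1\cdots\omega_\nu A(v)$.

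Choose the basis $(\psi^l)$ by applying Gram--Schmidt to the features of the monomials $g$, discarding dependent ones. Features whose monomials have different parities are orthogonal. So the basis vectors are labeled by distinct monomials and transform under sign changes as their labels do. An entry of $A_r$ can be nonzero only if the product of its $r$ labels has odd exponent in exactly the variables $1,\dots,\nu$. Such a product has degree at most $kr$, so it involves at most $(kr-\nu)/2$ other variables. Choosing these variables and then the labels leaves at most $d^{(kr-\nu)/2}(kr+\nu+1)^{kr}$ possible nonzero entries. Each is at most $\|A_r\|$ in absolute value, so
\begin{equation}\label{eq:frob}
\|A_r\|_F^2\le D^{Kr}d^{(kr-\nu)/2}\qquad(1\le r\le D).
\end{equation}

\subsection{The Certificate}
The hypothesis on $M$ gives $n\ge D$. Define
\[
U=\sum_{r=1}^D\binom nr^{-1}\sum_{\substack{i_1<\dots<i_r\\ i_1,\dots,i_r\in J}}A_r[\Psi_{i_1},\dots,\Psi_{i_r}].
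\]
By \eqref{eq:factor}, $\E_t[U]\equiv A(\beta(t))\equiv\alpha(t)=\E_t[X_j]$. Multiplying by $\E[e^{S(t)}]$ shows that $\E[(X_j-U)S(t)^r]=0$ for $r\le D$. This is the second part of \eqref{eq:cert}.

The summands of $U$ are orthogonal, because the $\Psi_i$ are independent and centered. Using \eqref{eq:frob} and $\binom nr\ge(n/D)^r$, we get
\[
\E U^2=\sum_{r=1}^D\binom nr^{-1}\|A_r\|_F^2\le d^{-\nu/2}\sum_{r\ge1}\Big(\frac{4D^{K+2}d^{k/2}}M\Big)^r\le d^{-\nu/2},
\]
provided the constant in the theorem is large enough. This is the first part of \eqref{eq:cert}.

Finally, suppose that $j>D$, and condition every expectation on $c_0$. The other vertices remain independent, so again only connected collections of segments contribute. A connected collection with at most $D$ segments from $S(t)$ cannot reach $c_0$ from $c_j$ or from a segment in $J$. Hence $\alpha$, $\beta$ and \eqref{eq:factor} are unchanged through degree $D$. The same $U$ then satisfies $\E[(X_j-U)S(t)^r\mid c_0]=0$ for $r\le D$. This proves \eqref{eq:cert} when the coefficients of $f$ depend on $c_0$. \qed

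\end{document}
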